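# On the feasibility of stationary points in mathematical programming problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani and Martínez gave two sufficient conditions under which a stationary point of the sum of squares of the constraints of an MPEC is feasible. For the same function we obtain an exact condition. Suppose that the equality and inequality constraints of both levels are jointly affine and convex, respectively, that the ordinary constraints involve only upper-level variables, and that the equilibrium operator is part of a monotone map. Then all stationary points are feasible, for all feasible choices of the constant terms and all linear coordinates in the lower level, if and only if certain directions that are flat to first order are flat along whole rays. The sufficiency theorem is proved in a form that contains both earlier results. For bilevel programs with fixed upper-level variables, the property holds for all solvable choices of linear constraints and linear terms exactly when the lower-level objective is convex with a Hessian of constant rank. Under definiteness and consistency assumptions on a compact set, we bound the infeasibility by a power of the projected gradient, with optimal exponents. For linear constraints and a positive definite Jacobian, we also show that descent methods with bounded primal iterates reach feasibility without any bound on the lower-level multipliers.

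**Keywords.** Mathematical programming with equilibrium constraints, merit functions, stationary points, monotone operators, Łojasiewicz inequality.

**AMS:** 90C33, 90C30

## 1 Introduction

Let $\omega=(x,y)\in\mathbb R^n\times\mathbb R^m$. We consider the mathematical programming problem with equilibrium constraints (MPEC) in which a smooth function $f(\omega)$ is minimized subject to

$$h(\omega)=0,\quad g(\omega)\le0,\tag{1}$$

$$L:=F(\omega)+\nabla_yt(\omega)\lambda+\nabla_ys(\omega)z=0,\quad z\ge0,\tag{2}$$

$$t(\omega)=0,\quad s(\omega)\le0,\tag{3}$$

$$z_is_i(\omega)=0,\quad i=1,\dots,q.\tag{4}$$

Here $h,g,F$ are $C^1$, $t,s$ are $C^2$, and $\nabla$ denotes the transposed Jacobian. The constraints (1) are the *ordinary* ones. The others form the KKT system of a variational inequality in $y$. Bilevel programming corresponds to $F=\nabla_yP$.

Introduce slack variables $v,w$, and put $\xi=(\omega,\lambda,v,w,z)$ and $\Omega=\{\xi\mid v,w,z\ge0\}$. Infeasibility is measured by

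$$\Phi(\xi)=\|h\|^2+\|g+v\|^2+\|L\|^2+\|t\|^2+\|s+w\|^2+\Big(\sum_{i=1}^q(w_iz_i)^r\Big)^p,\tag{5}$$

where $p,r\ge1$ and $k:=pr>1$. The sum of squares is the case $r=2$, $p=1$. A *stationary point* is a KKT point for the minimization of $\Phi$ on $\Omega$.

The convergence theory of many nonlinear programming (NLP) algorithms guarantees stationarity for a measure of infeasibility, and not feasibility itself. This is still the case for recent methods designed for complementarity constraints [6]. So one needs to know when stationary points are feasible.

Andreani and Martínez [4] considered a stationary point at which (1) already holds, with $t(x^*,\cdot)$ affine, $s(x^*,\cdot)$ convex, and (3) consistent at $x^*$. Their Theorem 1 proves feasibility when $\nabla_yL$ is positive definite on the null-space of $\nabla_yt^T$. Their Theorem 2 allows semidefiniteness when $F$ and $s$ are affine in $y$ and (2)–(3) are consistent at $x^*$. They also show that monotonicity alone is not enough.

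Other sufficient conditions for functions of this type were given for linear complementarity problems [11], bounded polytopes [12], variational inequalities [2], and nonlinear complementarity problems [3, 17]. See [8] for a related reformulation of KKT systems. Necessary and sufficient regularity conditions are known for several merit functions [9, 10], but they are tests applied to a given stationary point. Our model is instead the theorem of Cottle, Pang and Venkateswaran [7], which characterizes the matrices for which the quadratic programming form of the linear complementarity problem works for all right-hand sides. We know of no such characterization for (5) with nonlinear data.

In Section 2 we give one. Theorem 1 contains both theorems of [4]. It also uses the derivatives with respect to $x$, so that, for jointly convex constraints with $h,g$ independent of $y$, no feasibility assumption at $x^*$ is needed. Theorem 2 shows that its main hypothesis is necessary in the monotone case. Theorem 3 assumes no monotonicity and determines the operators that work with all linear constraints.

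Section 3 concerns points that are only approximately stationary. Such questions have been studied for other merit functions in [13, 16]. Theorem 4 gives a quantitative form of [4, Theorem 1] on compact sets, with optimal exponents. Theorem 5 deals with unbounded multipliers when the constraints are linear. Section 4 contains the conclusions.

## 2 Stationary points and feasibility

We write

$$\eta=h,\quad \nu=g+v,\quad u=L,\quad \tau=t,\quad \zeta=s+w,\quad \pi_i=w_iz_i,$$

$$a=\nabla_ys^Tu,\qquad H=\nabla_yF+\sum_iz_i\nabla^2_{yy}s_i,\qquad \kappa_i=\frac k2\Big(\sum_j\pi_j^r\Big)^{p-1}\pi_i^{r-1},$$

with $0^0=1$. The partial gradients of $\Phi/2$ are

$$\tfrac12\nabla_\omega\Phi=\nabla h\,\eta+\nabla g\,\nu+\nabla_\omega L\,u+\nabla t\,\tau+\nabla s\,\zeta,\tag{6}$$

$$\tfrac12\nabla_\lambda\Phi=\nabla_yt^Tu,\quad \tfrac12\nabla_v\Phi=\nu,\quad \tfrac12\nabla_z\Phi=\rho,\quad \tfrac12\nabla_w\Phi=\mu,\tag{7}$$

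where $\rho_i=a_i+\kappa_iw_i$ and $\mu_i=\zeta_i+\kappa_iz_i$. If $t$ is affine in $y$, then $\nabla_yL=H$. As in [4], we use the identity

$$a_i\zeta_i=\rho_i\mu_i-\kappa_i(z_i\rho_i+w_i\mu_i)+\kappa_i^2\pi_i.\tag{8}$$

By considering the largest $\pi_i$, one finds a constant $C$ such that, on $\Omega$,

$$\kappa\ge0,\qquad \|\kappa\|\le C\|\pi\|^{k-1},\qquad \|\pi\|^{2k-1}\le C\sum_i\kappa_i^2\pi_i.\tag{9}$$

For $d\in\mathbb R^m$ we put $\bar d=(0,d)\in\mathbb R^{n+m}$. The following assumptions will be used. The case $n=0$ is allowed, and it corresponds to fixing $x$.

**(A1)** The maps $h,t$ are affine in $\omega$, and the components of $g,s$ are convex in $\omega$. We then denote by $N$ the null-space of the constant matrix $\nabla_yt^T$.

**(A2)** There is a monotone map $G:\mathbb R^{n+m}\to\mathbb R^{n+m}$ with $\langle G(\omega),\bar d\rangle=\langle F(\omega),d\rangle$ for all $\omega$ and all $d\in N$.

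Assumption (A2) holds if $F=F_0(y)+Bx$ with $F_0$ monotone: take $G=(-B^Ty,F)$. It also holds if $F=\nabla_yP$ with $P$ convex, or with $P$ concave in $x$ and convex in $y$. It implies that $\langle d,F(\omega+\sigma\bar d)\rangle$ is nondecreasing in $\sigma$ for $d\in N$. In particular, $\nabla_yF$ is positive semidefinite on $N$.

Let $D(\omega)$ be the set of $d\in N$ such that

$$\langle d,\nabla_yF(\omega)d\rangle=0,\qquad \nabla_ys(\omega)^Td\le0,\tag{10}$$

and, with $c_E=(h,t)$ and $c_I=(g,s)$,

$$\nabla F(\omega)d=\nabla c_E\,\alpha+\nabla c_I(\omega)\beta\quad\text{for some }\alpha\text{ and some }\beta\ge0.\tag{11}$$

We say that the *ray condition* holds at $\omega$ if, for all $d\in D(\omega)$ and $\sigma\ge0$,

$$\langle d,F(\omega+\sigma\bar d)\rangle=\langle d,F(\omega)\rangle,\qquad s(\omega+\sigma\bar d)\le s(\omega).\tag{12}$$

Thus the first-order relations (10) are required to persist along the ray. The next lemma turns information on one ray into information on the whole space.

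**Lemma 1.** *Consider a ray $\{\omega+\sigma\bar d\mid\sigma\ge0\}$.*

*(a) Let $G$ be monotone, and let $\varphi=\langle G,\bar d\rangle$ be differentiable and constant on the ray. Then $\varphi(\omega+e)\le\varphi(\omega)+\langle\nabla\varphi(\omega),e\rangle$ for all $e$. If $\varphi$ is constant on the whole line, then $\varphi$ is affine.*

*(b) If a differentiable convex function $c$ is bounded above on the ray, then $\langle\nabla c,\bar d\rangle\le0$ everywhere.*

*Proof.* Put $\omega_\sigma=\omega+\sigma\bar d$ and let $\epsilon>0$. Monotonicity for the pairs $(\omega+e,\omega_\sigma)$ and $(\omega-\epsilon e,\omega_\sigma)$ gives

$$\langle G(\omega+e)-G(\omega_\sigma),e\rangle\ge\sigma[\varphi(\omega+e)-\varphi(\omega)],$$

$$\langle G(\omega_\sigma)-G(\omega-\epsilon e),e\rangle\ge\sigma[\varphi(\omega-\epsilon e)-\varphi(\omega)]/\epsilon.$$

The sum of the left-hand sides does not depend on $\sigma$. Letting $\sigma\to\infty$, we get

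$$\varphi(\omega+e)-\varphi(\omega)+[\varphi(\omega-\epsilon e)-\varphi(\omega)]/\epsilon\le0.$$

The inequality in (a) follows as $\epsilon\to0$. If $\varphi$ is constant on the line, the same argument with $-\bar d$ gives the opposite inequality.

For (b), let $\sigma\to\infty$ in $c(\omega_\sigma)\ge c(\omega')+\langle\nabla c(\omega'),\omega_\sigma-\omega'\rangle$, where $\omega'$ is arbitrary. □

**Theorem 1.** *Let (A1) hold, and let $\xi^*$ be a stationary point at which*

$$\nabla_yh\,h+\nabla_yg\,g_+\in\{\gamma F\mid\gamma\ge0\}+\operatorname{range}\nabla_yt.\tag{13}$$

*Suppose that one of the following holds:*

*(a) Assumption (A2) holds, the ray condition holds at $\omega^*$, and (1)–(3) have a solution $(\tilde\omega,\tilde\lambda,\tilde z)$.*

*(b) At $\xi^*$, the matrix $H$ is positive semidefinite on $N$, and $\langle d,Hd\rangle>0$ for all nonzero $d\in N$ with $\nabla_ys^Td\le0$. Moreover, (1) and (3) have a common solution $\tilde\omega$.*

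*Then $\Phi(\xi^*)=0$, so $\omega^*$ is feasible for the MPEC.*

*Proof.* Unless indicated otherwise, everything is evaluated at $\xi^*$. Stationarity means that (6) vanishes, that $u\in N$, that $\nu,\rho,\mu\ge0$, and that $v_i\nu_i=z_i\rho_i=w_i\mu_i=0$ for all $i$. In particular $\nu=g_+$, and

$$\langle u,F\rangle=\|u\|^2-\langle z,a\rangle=\|u\|^2+\sum_i\kappa_i\pi_i\ge0.\tag{14}$$

Multiply the $y$-part of (6) by $u$. By (8) and (13), for some $\gamma\ge0$,

$$\gamma\langle u,F\rangle+\langle u,Hu\rangle+\langle\rho,\mu\rangle+\sum_i\kappa_i^2\pi_i=0.$$

In both cases $H$ is positive semidefinite on $N$, so all four terms vanish. By (9), $\pi=0$ and $\kappa=0$. Hence $\zeta=\mu\ge0$ and $\langle\zeta,w\rangle=0$. Moreover, $d:=-u\in N$ satisfies $\nabla_ys^Td=-\rho\le0$ and $\langle d,Hd\rangle=0$.

We claim that

$$\nabla F\,d=\nabla h\,\eta+\nabla g\,\nu+\nabla t\,\tau+\nabla s\,\zeta,\tag{15}$$

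$$\langle\nabla F\,d,\tilde\omega-\omega^*\rangle\ge\|u\|^2.\tag{16}$$

In case (b) we have $d=0$. Then (15) follows from (6), and (16) is trivial.

In case (a), each term of $\langle d,Hd\rangle$ is nonnegative. So $\langle d,\nabla_yF\,d\rangle=0$ and $z_i\langle\bar d,\nabla^2s_i\,\bar d\rangle=0$. The full Hessians $\nabla^2s_i$ are positive semidefinite, so $z_i\nabla^2s_i\,\bar d=0$. Therefore $\nabla_\omega L\,d=\nabla F\,d$, and (6) gives (15).

It follows that $d\in D(\omega^*)$, so (12) holds. Lemma 1(b) gives $\nabla_ys(\tilde\omega)^Td\le0$. Then, by (2),

$$\langle d,F(\tilde\omega)\rangle=-\langle\tilde z,\nabla_ys(\tilde\omega)^Td\rangle\ge0.$$

By (14), $\langle d,F(\omega^*)\rangle=-\|u\|^2$. Lemma 1(a), applied to $\varphi=\langle d,F\rangle$, now gives (16).

Finally, multiply (15) by $\tilde\omega-\omega^*$. Using (16), (A1), $\nu,\zeta\ge0$, and the constraints satisfied by $\tilde\omega$, we obtain

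$$\|u\|^2\le-\langle\eta,h\rangle-\langle\nu,g\rangle-\langle\tau,t\rangle-\langle\zeta,s\rangle=-\|\eta\|^2-\|\nu\|^2-\|\tau\|^2-\|\zeta\|^2.$$

So all the residuals vanish. □

**Remarks**

(i) Both theorems of [4] are special cases. If (1) holds at $\omega^*$, then $\eta=0$ and $\nu=0$. The point therefore remains stationary when $h,g$ are deleted and $x$ is fixed at $x^*$. Theorem 1 of [4] then follows from (b).

In Theorem 2 of [4], $F=My+b$ with $M$ positive semidefinite on $N$, and $s$ is affine. Then (10) implies (12). If $\Pi$ is the orthogonal projector onto $N$, the map $G(y)=\Pi My-(I-\Pi)M^T\Pi y+b$ satisfies (A2), because its quadratic form is $\langle\Pi y,M\Pi y\rangle$. So (a) applies.

(ii) The ray condition holds everywhere if $s$ is affine and

$$F=My+Bx+b+A^TF_0(Ay),$$

with $M$ positive semidefinite and $\nabla F_0$ positive definite. Indeed, (10) forces $Ad=0$ and $\langle d,Md\rangle=0$. Here $F$ may be nonlinear, $\nabla_yF$ may be singular everywhere, and the lower-level feasible set may be unbounded. The condition also holds, for every $F$, if the affine lower-level constraints bound $y$, since then $D(\omega)=\{0\}$. Compare [12].

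(iii) Condition (13) is automatic if $h,g$ do not depend on $y$. For bilevel programs it also allows constraints of the form $P(x,y)\le b(x)$, whether or not they are violated at $\omega^*$.

(iv) Condition (13) cannot simply be omitted. Take $r=2$, $p=1$, $F=(y_1-x,\,y_2+x)$, $s=-y$ and $h=y_1+y_2-6$. The point $x=6$, $y=(6,0)$ is feasible. However, $x=0$, $y=(2,2)$, $w=z=(1,1)$ is stationary and infeasible.

We now turn to necessity. A *variant* of the problem is obtained by adding constant vectors to $h,g,F,t,s$ and then changing variables by $y=T\hat y$, with $T$ nonsingular. The operator is transformed as a gradient is, into $T^TF(x,T\hat y)$. Assumptions (A1) and (A2) are preserved by these operations. So is the ray condition, with $D(\omega)$ replaced by $T^{-1}D(\omega)$.

**Theorem 2.** *Let (A1) and (A2) hold, with $h,g$ independent of $y$. The following are equivalent:*

*(i) The ray condition holds at every $\omega$.*

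*(ii) In every variant that has a feasible point, all stationary points are zeros of $\Phi$.*

*If (i) fails, some feasible variant has a stationary point at whose $\omega$-component (2) cannot be satisfied by any multipliers.*

*Proof.* By Theorem 1(a), (i) implies (ii). Suppose now that (12) fails for some $\omega$ and some $d\in D(\omega)$. We choose in turn the constants added to the constraints, the constant added to $F$, and $T$.

*The constraints.* In (11), choose $\beta$ with minimal support $J$. Denote the components of $c_I$ by $c_j$. By the usual Carathéodory argument, the vectors $\nabla c_j(\omega)$, $j\in J$, are linearly independent modulo the range of $\nabla c_E$. We may take $\alpha$ in the range of $\nabla c_E^T$. Hence there is a vector $e$ with

$$\nabla c_E^Te=\alpha,\qquad\langle\nabla c_j(\omega),e\rangle=2\beta_j\quad(j\in J).$$

For $\epsilon>0$ define

$$\hat c_E=c_E-c_E(\omega)+\epsilon\alpha,\qquad \hat c_j=\begin{cases}c_j-c_j(\omega)+\epsilon\beta_j,&j\in J,\\ c_j-c_j(\omega)-1,&j\notin J.\end{cases}$$

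At $\omega_0=\omega-\epsilon e$ we have $\hat c_E=0$, and $\hat c_j=-\epsilon\beta_j+o(\epsilon)$ for $j\in J$. So $\hat c_I(\omega_0)<0$ for small $\epsilon$. The functions $\hat h,\hat g,\hat t$ are constant along the ray $\omega_0+\sigma\bar d$.

*The operator.* We look for a point $\omega_1$ on this ray and a vector $z^1\ge0$ such that $\hat s(\omega_1)\le0$, $\langle z^1,\hat s(\omega_1)\rangle=0$ and

$$\langle d,F(\omega_1)+\nabla_ys(\omega_1)z^1\rangle>\langle d,F(\omega)\rangle.\tag{17}$$

Suppose first that the second relation in (12) fails. Then some $\langle\nabla s_i,\bar d\rangle$ is positive somewhere. By Lemma 1(b), $\hat s_i$ is unbounded above on the ray from $\omega_0$. Let $\omega_1$ be the first point of this ray at which some component $\hat s_l$ vanishes. Since $\hat s_l(\omega_0)<0$, convexity gives $\langle\nabla_ys_l(\omega_1),d\rangle>0$. Take for $z^1$ a large multiple of the $l$-th unit vector.

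Suppose now that the second relation holds. By Lemma 1(b), $\hat s<0$ on the whole ray from $\omega_0$. The first relation fails, so (A2) gives $\langle d,F(\omega+\sigma\bar d)\rangle>\langle d,F(\omega)\rangle$ for some $\sigma>0$. For small $\epsilon$, take $\omega_1=\omega_0+\sigma\bar d$ and $z^1=0$.

In both cases, put $\hat F=F-F(\omega_1)-\nabla_ys(\omega_1)z^1$. The new problem has the feasible point $\omega_1$, with multipliers $(0,z^1)$. By (17), $\langle d,\hat F(\omega)\rangle<0$. Since $d\in N$ and $\nabla_ys(\omega)^Td\le0$, no multipliers satisfy (2) at $\omega$.

*The coordinates.* The vectors $b=\hat F(\omega)$ and $b'=-\epsilon d$ have a positive inner product. So

$$W=I-\frac{bb^T}{\|b\|^2}+\frac{b'b'^T}{\langle b,b'\rangle}$$

is symmetric positive definite, and $Wb=b'$. Take $T=W^{1/2}$. Written in the old variables, the function $\Phi$ of this variant is (5) for the shifted data, with $\langle L,WL\rangle$ in place of $\|L\|^2$. Its gradient is given by (6)–(7) with $u=WL$.

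Consider $\omega$ with $\lambda=0$, $z=0$, and with slack $0$ for $j\in J$ and slack $1$ for $j\notin J$. At this point

$$u=-\epsilon d,\qquad(\eta,\tau)=\epsilon\alpha,\qquad(\nu,\zeta)=\epsilon\beta,\qquad\kappa=0.$$

By (11), the vector (6) vanishes. Moreover $u\in N$, $\rho=-\epsilon\nabla_ys^Td\ge0$, and $(\nu,\mu)=\epsilon\beta$ is nonnegative and complementary to the slacks. So the point is stationary. □

For linear constraints the admissible operators can be described completely. Neither monotonicity nor a change of coordinates is assumed in the next statement.

**Theorem 3.** *Let $n=0$, let there be no ordinary constraints, and let $F:\mathbb R^m\to\mathbb R^m$ be $C^1$. The following are equivalent:*

*(i) For all $b\in\mathbb R^m$ and all affine $t,s$ such that (2)–(4) are solvable with the operator $F+b$, all stationary points of the corresponding $\Phi$ are zeros of $\Phi$.*

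*(ii) The matrix $\nabla F(y)+\nabla F(y)^T$ is positive semidefinite for all $y$, and its null-space does not depend on $y$.*

*If $F=\nabla P$, these conditions hold if and only if $P$ is convex and $\nabla^2P$ has constant rank.*

*Proof.* Under (ii), $F$ is monotone, and (10) implies (12) when $s$ is affine. So Theorem 1(a) gives (i).

Assume (i). Fix $y_0$ and a unit vector $d$, and put $\varphi=\langle d,F\rangle$. Write

$$\nabla\varphi(y_0)=\nabla F(y_0)d=\gamma d+e,\qquad e\perp d.$$

Let the columns of $Z$ form an orthonormal basis of $d^\perp$. For $\epsilon>0$ take $t(y)=Z^T(y-y_0+\epsilon e)$, whose zero set is the line $y_0-\epsilon e+\mathbb Rd$. If $u=-\epsilon d$, then at $y_0$

$$\nabla t^Tu=0,\qquad\nabla F\,u+\nabla t\,\tau=-\epsilon\gamma d.\tag{18}$$

When solving (2), only the component along $d$ matters, since $\lambda$ absorbs the others.

Suppose that $\gamma<0$. For small $w>0$ put

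$$z=-\gamma w,\qquad\kappa=\tfrac k2(wz)^{k-1},\qquad\epsilon=\kappa w,$$

$$s(y)=\langle d,y-y_0\rangle-w-\kappa z,\qquad b=-F(y_0)-(z+\epsilon)d.$$

At $(y_0,\lambda=0,w,z)$ we have $u=-\epsilon d$, $\zeta=-\kappa z$ and $\rho=\mu=0$. By (18), the vector (6) equals $-\kappa(\gamma w+z)d=0$. So this point is stationary, with $\Phi>0$.

On the other hand, $y_1=y_0-\epsilon e+(w+\kappa z)d$ satisfies $t=0$ and $s=0$. Since $\kappa\to0$ as $w\to0$,

$$\langle d,F(y_1)+b\rangle=2\gamma w+o(w)<0.$$

So $y_1$ solves (2)–(4) with a positive multiplier, which contradicts (i). Hence $\gamma\ge0$ for all $y_0$ and $d$, and $F$ is monotone.

Suppose now that $\gamma=0$. Take no inequality constraints and $b=-F(y_0)-\epsilon d$. By (18), the point $(y_0,\lambda=0)$ is stationary, with $\Phi>0$. By (i) the system has no solution. Thus

$$\sigma\mapsto\varphi(y_0-\epsilon e+\sigma d)-\varphi(y_0)-\epsilon$$

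has no zero. For small $\epsilon$ this function is negative at $\sigma=0$, and therefore everywhere. Letting $\epsilon\to0$ gives $\varphi\le\varphi(y_0)$ on $y_0+\mathbb Rd$. The same argument with $-d$ gives the opposite inequality. By Lemma 1(a), $\varphi$ is affine, so $\langle d,\nabla F(y)d\rangle=0$ for all $y$. This proves (ii).

Finally, let $F=\nabla P$. Clearly (ii) implies convexity and constant rank. Conversely, assume these two properties. The set $S=\{y\mid F(y)=F(y_0)\}$ is closed and convex, being the set of minimizers of $P-\langle F(y_0),\cdot\rangle$. By the constant rank theorem, $S$ is a $C^1$ submanifold without boundary, whose tangent space at $y_0$ is $\ker\nabla^2P(y_0)$.

A convex set has the dimension of its affine hull. So $S$ is both open and closed in that hull, and $S=y_0+\ker\nabla^2P(y_0)$. By Lemma 1(a), $\langle d,F\rangle$ is affine for every $d\in\ker\nabla^2P(y_0)$. Then (ii) follows as before. □

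The last step is analogous to the cylinder theorem of Hartman and Nirenberg [14]. In the setting of Theorem 3, the two theorems of [4] correspond to a trivial null-space and to a constant Jacobian.

## 3 Approximate stationarity and NLP algorithms

Algorithms stop when the norm of the projected gradient,

$$\chi(\xi)=\|P_\Omega(\xi-\nabla\Phi(\xi))-\xi\|,$$

is small. Here $P_\Omega$ is the projection onto $\Omega$. The norms of (6) and of $\nabla_yt^Tu$ are at most $\chi$. Since $|\min\{z_i,2\rho_i\}|\le\chi$, we also have

$$\rho_i\ge-\chi,\quad\text{and either }z_i\le\chi\text{ or }|\rho_i|\le\chi.\tag{19}$$

The same holds for the pairs $(w_i,\mu_i)$ and $(v_i,\nu_i)$. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the point considered. The negative part of a vector $a$ is denoted by $a_-$.

**Theorem 4.** *Let $\mathcal Z\subset\Omega$ be compact. Suppose that there are $\gamma\ge0$, $\delta\ge0$ and a bounded set $Y\subset\mathbb R^m$ such that, at every $\xi\in\mathcal Z$:*

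*(i) $h(\omega)=0$, $g(\omega)\le0$, $t(x,\cdot)$ is affine, and each $s_i(x,\cdot)$ is convex;*

*(ii) $H_\gamma:=H+\gamma\nabla_yt\nabla_yt^T$ is positive semidefinite, and $\langle d,Hd\rangle>0$ for all $d\ne0$ with $\nabla_yt^Td=0$ and $\nabla_ys^Td\le0$;*

*(iii) whenever $\|(b,b')\|\le\delta$, some $\tilde y\in Y$ satisfies $t(x,\tilde y)=b$ and $s(x,\tilde y)\le b'$.*

*Then, on $\mathcal Z$,*

$$\Phi\lesssim\chi^{2(k-1)/(3k-1)},\qquad\text{and}\qquad\Phi\lesssim\chi^{\min\{1,\,2(k-1)/k\}}\ \text{ if }\delta>0.$$

*Neither exponent can be increased, for any admissible $p,r$.*

For the sum of squares the bounds are $\Phi\lesssim\chi^{2/5}$ and $\Phi\lesssim\chi$. If the definiteness hypothesis of [4, Theorem 1] holds on $\mathcal Z$, then compactness makes $H_\gamma$ positive definite for large $\gamma$, so (ii) holds. With $\delta=0$, (iii) is the consistency hypothesis of that theorem with a bound on $\tilde y$. It involves no constraint qualification.

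*Proof.* Put $R=\|(\tau,\zeta)\|$ and

$$A=\|u\|+R+\|\pi\|^{k-1}+\chi,\qquad B=(\chi A)^{(k-1)/(2k-1)}.$$

All these quantities are bounded on $\mathcal Z$. Since $g\le0$, we have $\nu\le v$, and (19) gives $|\nu_i|\le\chi$. So (6) yields

$$\|Hu+\nabla_yt\,\tau+\nabla_ys\,\zeta\|\lesssim\chi.\tag{20}$$

By (19), $|z_i\rho_i|+|w_i\mu_i|\lesssim\chi$ and $\rho_i\mu_i\ge-\chi(|\rho_i|+|\mu_i|)$. Also $|\rho_i|+|\mu_i|+\kappa_i\lesssim A$. Multiply the vector in (20) by $u$, and use (8), (9) and $\|\nabla_yt^Tu\|\le\chi$. This gives

$$\langle u,H_\gamma u\rangle+\|\pi\|^{2k-1}\lesssim\chi A,\tag{21}$$

where both terms on the left are nonnegative.

By (ii), the continuous function $\langle e,H_\gamma e\rangle+\|\nabla_yt^Te\|^2+\|(\nabla_ys^Te)_-\|^2$ is positive for $\xi\in\mathcal Z$ and $\|e\|=1$. It is therefore bounded away from zero. Since $\|a_-\|\lesssim\|\kappa\|+\chi$, we get from (21)

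$$\|u\|^2\lesssim\chi A+\|\kappa\|^2.$$

As $\chi\le A$ and $(k-1)/(2k-1)<1/2$, it follows that

$$\|u\|+\|\pi\|^{k-1}+\chi\lesssim B.\tag{22}$$

If $R>0$, apply (iii) with $(b,b')=-\delta(\tau,\zeta)/R$. The numbers $\langle\nabla_ys_i,y-\tilde y\rangle-(s_i-b_i')$ are bounded, and they are nonnegative by convexity. Hence

$$\langle\nabla_yt\,\tau+\nabla_ys\,\zeta,\,y-\tilde y\rangle\ge R^2+\delta R-\langle\zeta,w\rangle-C\|\zeta_-\|.$$

Here $\langle\zeta,w\rangle\le\langle\mu,w\rangle\lesssim\chi$ and $\|\zeta_-\|\lesssim\|\kappa\|+\chi$. By (20) and (22), $R^2+\delta R\lesssim B$.

Consequently $A^2\lesssim B$, that is, $A\lesssim\chi^{(k-1)/(3k-1)}$. If $\delta>0$, then $A\lesssim B$, that is, $A\lesssim\chi^{(k-1)/k}$. By (21),

$$\Phi\lesssim A^2+(\chi A)^{k/(2k-1)}.$$

The last term is $O(\chi^{2k/(3k-1)})$ in the first case and $O(\chi)$ in the second. This proves both bounds.

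For sharpness, take $m=1$, $q=2$, and no $h,g,t$. For small $\epsilon>0$ put $\kappa=\frac k2\epsilon^{k-1}$. We first let the data depend on parameters $\alpha,\beta$. In both examples $H=1$.

*First exponent.* Let $F=y-\alpha$ and $s=(\beta y,\,y-1)$. Then (iii) holds with $\delta=0$ and $\tilde y=0$. Take

$$y=1-\epsilon-\kappa,\quad z=(0,1),\quad w=(0,\epsilon),\quad\alpha=y+1+\kappa\epsilon,\quad\beta=\sqrt{\kappa(1+\epsilon)/y}.$$

Then $u=-\kappa\epsilon$, $\zeta=(\beta y,-\kappa)$, $\nabla_y\Phi=0$, $\mu=(\beta y,0)$ and $\rho=(-\beta\kappa\epsilon,0)$. So $\chi=2\beta\kappa\epsilon$ has order $\epsilon^{(3k-1)/2}$. On the other hand $\Phi\ge\beta^2y^2$, which has order $\epsilon^{k-1}$.

*Second exponent.* Let $F=y-2$ and $s=(y,\,y-\alpha)$ with $\alpha\ge0$. Then (iii) holds with $\delta=1$ and $\tilde y=-1$. Take

$$y=\kappa,\quad z=(1-\kappa,1),\quad w=(0,\epsilon),\quad\alpha=\epsilon+2\kappa.$$

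Then $u=0$, $\zeta=(\kappa,-\kappa)$, $\nabla_y\Phi=0$, $\mu_1>0$, $\mu_2=0$ and $\rho=(0,\kappa\epsilon)$. So $\chi=k\epsilon^k$ and $\Phi=2\kappa^2+\epsilon^k$.

It remains to make each family into a single MPEC with $n=1$. Let $\epsilon_j\to0$, let $\theta_j$ be the corresponding parameter vectors, and let $\theta_\infty$ be their limit. Take smooth bump functions $\psi_j$ with disjoint supports, with $\psi_j=1$ near $1/j$. Put

$$\theta(x)=\theta_\infty+\sum_j\psi_j(x)(\theta_j-\theta_\infty).$$

If $\epsilon_j\to0$ fast enough, the series converges in $C^2$. Since $\theta$ is constant near $x=1/j$, we have $\nabla_x\Phi=0$ there, and the values of $\chi$ are unchanged. Take for $\mathcal Z$ the resulting sequence together with its limit. □

For example, suppose that $\xi\in\mathcal Z$ is a KKT point for the minimization of the quadratic penalty function $f+c\Phi$ on $\Omega$. Then $\chi\le\|\nabla f\|/c$. So $\Phi=O(c^{-2/5})$, and $\Phi=O(1/c)$ if $\delta>0$.

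Compactness in the multipliers is essential in Theorem 4. Take $r=2$, $p=1$, $F=y-2$ and $s=(y-1,\,-y-1)$, so that the only solution is $y=1$. At

$$y=0,\qquad z=(j+2,\,j),\qquad w_i=1/(1+z_i^2),$$

we have $\nabla\Phi\to0$ and $\Phi\to2$ as $j\to\infty$. So level sets can be unbounded, and asymptotically stationary sequences can stay infeasible. The next theorem shows that descent methods cannot be trapped in this way. Its descent condition and the summation argument in its proof are adapted from [1].

**Theorem 5.** *Let $r=2$, $p=1$, and let $\{\xi^j\}\subset\Omega$. Suppose that:*

*(i) $h,g,t,s$ are affine, $h,g$ do not depend on $y$, and (1) and (3) have a common solution;*

*(ii) $\nabla_yF$ is everywhere positive definite on $N$;*

*(iii) $\Phi(\xi^j)-\Phi(\xi^{j+1})\ge\alpha\,\chi(\xi^j)\|\xi^{j+1}-\xi^j\|$ for some $\alpha>0$ and all $j$;*

*(iv) the accumulation points of $\{\xi^j\}$, if there are any, are stationary;*

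*(v) $\{\omega^j\}$ is bounded.*

*Then $\Phi(\xi^j)\to0$, and every accumulation point of $\{\omega^j\}$ is feasible for the MPEC.*

Conditions (iii) and (iv) hold, for instance, for the gradient projection method with the Armijo rule along the projection arc and unit initial step [5, Section 2.3].

*Proof.* Suppose that $\Phi_j:=\Phi(\xi^j)$ decreases to $c>0$. By Theorem 1(b), $\chi_j:=\chi(\xi^j)>0$ for all $j$. Put $M_j=1+\|\xi^j\|$. We claim that

$$\sqrt{\Phi_j-c}\lesssim M_j\chi_j.\tag{23}$$

Otherwise, $M_j\chi_j/\sqrt{\Phi_j-c}\to0$ along a subsequence. We work on this subsequence and drop the index. In particular $M\chi\to0$. Since $\Phi$ and $\omega$ are bounded, so are $v,w,\pi$ and all the residuals. We may assume that $(\omega,v,w)\to(\omega^*,v^*,w^*)$. Note that $\kappa=\pi$ and $H=\nabla_yF$.

*Step 1: $\|u\|\lesssim\chi$.* Choose a constant $C_0$ with $C_0\ge2+\pi_i$ for all $i$ along the sequence. We use (19) in two cases.

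If $\zeta_i>C_0\chi$, then $\mu_i>\chi$. So $w_i\le\chi$, and $a_i=\rho_i-\pi_iw_i\ge-C_0\chi$.

If $\zeta_i<-C_0\chi$, then $\pi_iz_i=\mu_i-\zeta_i>(C_0-1)\chi$. So $z_i>\chi$, and $a_i\le\rho_i\le\chi$.

Thus $u$ violates by $O(\chi)$ the linear relations that define the cone

$$\{e\mid\nabla_yt^Te=0,\ \ \operatorname{sign}(\zeta_i)\langle\nabla_ys_i,e\rangle\ge0\text{ whenever }|\zeta_i|>C_0\chi\}.$$

Only finitely many such systems occur. By Hoffman's lemma [15], the distance to the solution set of a consistent linear system is at most a constant times the violation. So the cone contains a vector $u'$ with $\|u-u'\|\lesssim\chi$. Multiplying the $y$-part of (6) by $u'$ gives $\langle u',Hu'\rangle\lesssim\chi\|u'\|$. By (ii) and (v), $\|u'\|\lesssim\chi$, and so $\|u\|\lesssim\chi$.

*Step 2: $\pi\to0$.* For each $i$, either $z_i\le\chi$, or $\pi_iw_i=\rho_i-a_i\lesssim\chi$. In both cases

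$$w_i^2z_i\lesssim\chi.\tag{24}$$

Hence $\pi_i^2\lesssim M\chi\to0$. The function $Q=\|\eta\|^2+\|\nu\|^2+\|\tau\|^2+\|\zeta\|^2$ is convex in $(\omega,v,w)$, and it follows that $Q(\omega^*,v^*,w^*)=c$.

*Step 3: an upper bound for $\Phi-c$.* By convexity,

$$Q-c\le\langle\nabla_\omega Q,\omega-\omega^*\rangle+2\langle\nu,v-v^*\rangle+2\langle\zeta,w-w^*\rangle.$$

Here $\nabla_\omega Q=\nabla_\omega\Phi-2\nabla F\,u=O(\chi)$, and $\langle\nu,v-v^*\rangle\lesssim\chi$ by (19). If $w_i^*>0$, then (24) gives $z_i\lesssim\chi$, so $-\zeta_i=\pi_iz_i-\mu_i\lesssim\chi$. Thus $-\langle\zeta,w^*\rangle\lesssim\chi$. Next,

$$\zeta_iw_i\le C\chi+M^2\chi^2-\pi_i^2.\tag{25}$$

If $|\mu_i|\le\chi$, this follows from $\zeta_iw_i=\mu_iw_i-\pi_i^2$. Otherwise $w_i\le\chi$, and it follows from $\pi_i\le M\chi$. Since $\Phi=Q+\|u\|^2+\|\pi\|^2$, we conclude that

$$\Phi-c\le C\chi+CM^2\chi^2-\|\pi\|^2.\tag{26}$$

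*Step 4: a lower bound for $\pi$.* Let $\nu^*,\zeta^*$ be the limits of $\nu,\zeta$. At the limit point we have $\nabla_\omega Q=0$, $\nu^*\ge0$ and $\langle\nu^*,v^*\rangle=0$. By (25), $\langle\zeta^*,w^*\rangle\le0$. If $\zeta^*\ge0$, the limit point would minimize $Q$ subject to $v,w\ge0$. This is impossible, because the minimum is $0$ by (i).

So $\zeta_i^*<0$ for some $i$. Then $\pi_iz_i=\mu_i-\zeta_i\ge b$ eventually, for some $b>0$, and $\|\pi\|\ge b/M$. Since

$$C\chi\le\frac{b^2}{M^2}+\frac{C^2M^2\chi^2}{4b^2},$$

(26) gives $\Phi-c\lesssim M^2\chi^2$. This contradicts the choice of the subsequence and proves (23).

By (iii) and (23),

$$\frac{\|\xi^{j+1}-\xi^j\|}{M_j}\lesssim\sqrt{\Phi_j-c}-\sqrt{\Phi_{j+1}-c}.$$

(If $\Phi_j=c$, the left side is zero by (iii).) The right side is summable, and $M_{j+1}\le M_j(1+\|\xi^{j+1}-\xi^j\|/M_j)$. So $\{\xi^j\}$ is bounded. By (iv) there is a stationary point with $\Phi=c$, which contradicts Theorem 1(b). Hence $\Phi_j\to0$.

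Finally, let $\omega^j\to\omega^*$ along a subsequence. Then (1) and (3) hold at $\omega^*$, and $z_i^j\to0$ whenever $s_i(\omega^*)<0$. So $-F(\omega^*)$ lies in the closure of the sum of $\operatorname{range}\nabla_yt$ and the cone generated by the active gradients $\nabla_ys_i$. This sum is a finitely generated cone, hence closed. Therefore (2) and (4) hold at $\omega^*$ for suitable multipliers. □

## 4 Conclusions

We kept the reformulation of [4] unchanged and determined when its stationary points are feasible. Under (A1) and (A2), with ordinary constraints on $x$ alone, the ray condition is the weakest hypothesis that guarantees this for all feasible variants of a problem. For bilevel programs with $x$ fixed and arbitrary linear constraints, the exact requirement is a convex objective whose Hessian has constant rank.

Under the definiteness and consistency assumptions of Theorem 4, a small projected gradient implies small infeasibility at optimal rates. Under those of Theorem 5, descent methods reach feasibility even though the level sets may be unbounded.

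Two questions are left open. For ordinary constraints that involve $y$, condition (13) is only a sufficient one. We also do not know whether Theorem 5 extends to nonlinear convex constraints.
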